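\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Optimal Estimation of Calibration Error for Heterogeneous Treatment Effects with Black-Box Nuisance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a model of heterogeneous treatment effects is used, one would like to know that its $\ell_2$ calibration error $\theta$ is small. Xu and Yadlowsky (2022) showed that a leave-one-out estimator of $\theta$ is asymptotically linear. However, the linear term vanishes at $\theta=0$, and an $o_P(n^{-1/2})$ remainder says little about nearly calibrated models. In this paper, we construct an estimator with the same influence function and an explicit finite-sample remainder, for calibration functions of any H\"older smoothness $s>1/4$ and nuisance models of any accuracy. We prove matching lower bounds. Together they determine the minimax risk up to constants, jointly in the sample size, the size of $\theta$, and the $L_2$ errors of the propensity and outcome models. The estimator uses no knowledge of $\theta$ or of these errors. With a Lipschitz calibration function and nuisance errors $n^{-1/4}$, its error near perfect calibration is of order $n^{-3/4}$, whereas the leave-one-out estimator with $\sqrt n$ or more equal-width bins can have bias of order $n^{-1/2}$. For $s<1/2$ a further regime appears, which we determine including its logarithmic factor.
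\end{abstract}

\section{Introduction}

Predictions of heterogeneous treatment effects (HTEs) are used to weigh the benefit of a treatment against its cost, so their magnitude matters as well as their order. Xu and Yadlowsky (2022) proposed to measure this aspect of a model by the $\ell_2$ expected calibration error for predictors of treatment heterogeneity ($\ell_2$-ECETH), denoted $\theta$. It has since been used to state the guarantees of causal recalibration methods (van der Laan et al., 2023; Whitehouse et al., 2024). In this work, we determine how accurately $\theta$ can be estimated.

The main theorem of Xu and Yadlowsky concerns a leave-one-out estimator computed from doubly robust scores in $K$ bins. Suppose that the calibration function is Lipschitz, that the predictions have a density bounded above and below, that $\sqrt n\ll K\ll n$, and that the errors in the scores are negligible at the scale $n^{-1/2}$. Their theorem states that the estimator is then asymptotically linear. The linear term has size $\sqrt{\theta/n}$, so for a nearly calibrated model the accuracy is decided by the remainder, which the theorem does not quantify. This is the important case when one wants to certify a model or to evaluate it after recalibration.

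Much more is known when there are no nuisance parameters. The threshold $s=1/4$ and the rate $n^{-4s/(4s+1)}$ are classical for quadratic functionals and signal detection (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Ingster, 1993). For classifiers, Lee et al.\ (2023) give an optimal test of calibration, and Sun et al.\ (2024) derive limit laws for both calibrated and miscalibrated models. Chatterjee and Barber (2026) give a tuning-free estimator with finite-sample guarantees under bounded variation. These three methods use debiased quadratic statistics of exactly observed residuals.

In an observational study, the scores are built from fitted propensity and outcome models, about which one may know only their $L_2$ errors. In this structure-agnostic setting, first-order debiasing is optimal for several functionals, including the average treatment effect, and the product of the two errors is unavoidable (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). One might expect the leave-one-out estimator to be optimal for the same reason. Near $\theta=0$ it is not. The bias of the scores is small in $L_1$, but it may be concentrated on a few bins, and a quadratic statistic amplifies it. The closest precedent is tolerant testing, where a null hypothesis is enlarged to an $\ell_1$ ball (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). In particular, Kania et al.\ show that the chi-squared statistic is suboptimal there, and find the critical $\ell_1$ separation up to logarithmic factors. Those results do not cover estimation of the squared $L_2$ norm of a smooth function under a rough perturbation. We are not aware of an earlier local minimax rate for the ECETH with estimated scores.

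In this paper, we replace the quadratic statistic by a robust pilot estimate followed by a cosine-type correction. We prove a finite-sample linear expansion for the new estimator (Theorem~\ref{thm:upper}), and show that the resulting risk is minimax at every level of miscalibration that can be detected at all (Theorem~\ref{thm:lower}). We also show that the leave-one-out estimator misses this risk by a power of $n$ for every number of equal-width bins (Proposition~\ref{prop:loo}). The main text describes the method and the rates. The formal statements and complete proofs are in the Supplementary Materials.

\section{Defining and Estimating Calibration Error}

We observe independent copies $(X_i,W_i,Y_i)$, $i=1,\dots,n$, of covariates, a binary treatment and an outcome $Y=Y(W)$, with $n$ even. Let $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$, let $\wh\tau$ be the model under evaluation, and put $\Delta=\wh\tau(X)$. The calibration function, its deviation from the diagonal, and the $\ell_2$-ECETH are
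\[
\gamma(\delta)=\E[Y(1)-Y(0)\mid\Delta=\delta],\qquad g(\delta)=\gamma(\delta)-\delta,\qquad \theta=\E[g(\Delta)^2].
\]
The model $\wh\tau$ and all nuisance models are fitted on independent data and treated as fixed. We take the range of $\Delta$ to be $[0,1]$. Any other compact interval is handled by rescaling the bins. We write $\|\cdot\|_p$ for the $L_p(P)$ norm and $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$.

\subsection{Calibration Function Estimation}

\subsubsection{Scores and Their Approximation Error}

As in Xu and Yadlowsky (2022), we start from a computable score $\wh\Gamma$ that approximates a score $\Gamma^*$ with $\E[\Gamma^*\mid X]=\tau(X)$. The main example is the augmented inverse propensity weighted (AIPW) score
\[
\wh\Gamma=\wh\mu(X,1)-\wh\mu(X,0)+\frac{W-\wh\pi(X)}{\wh\pi(X)(1-\wh\pi(X))}\{Y-\wh\mu(X,W)\},
\]
where $\wh\pi$ and $\wh\mu$ estimate $\pi(x)=P(W=1\mid X=x)$ and $\mu(x,w)=\E[Y\mid X=x,W=w]$. For any score, define
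\[
Z=\wh\Gamma-\Delta,\qquad b(\delta)=\E[\wh\Gamma-\Gamma^*\mid\Delta=\delta],
\]
so that $\E[Z\mid\Delta]=g(\Delta)+b(\Delta)$. Fix $s>1/4$ and $B\ge1$, and let $\ell=\lceil s\rceil-1$. We assume the following.
\begin{itemize}
\item[(C1)] $\Delta$ has a density on $[0,1]$ with values in $[1/B,B]$.
\item[(C2)] $|g|\le B$, and $g$ has $\ell$ derivatives, with $|g^{(\ell)}(\delta)-g^{(\ell)}(\delta')|\le B|\delta-\delta'|^{s-\ell}$.
\item[(C3)] $\E[Z^2\mid\Delta]\le B^2$.
\item[(C4)] $\|b\|_1\le Br$ and $\|b\|_2\le Bq$, for some unknown $r,q\in[0,1]$.
\end{itemize}
The Lipschitz case is $s=1$. No smoothness is required of $b$ or of the density. If $\wh\pi$ and $\wh\mu$ have $L_2$ errors at most $r_\pi$ and $r_\mu$, then under the usual boundedness conditions the AIPW score satisfies (C4) with
\begin{equation}\label{eq:rq}
r=r_\pi r_\mu,\qquad q=\min(r_\pi,r_\mu);
\end{equation}
see Section~\ref{sec:aipw}. In a randomized trial with known propensity, $r=q=0$.

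\subsubsection{Clipping Across Resolutions}

A bias with small $L_1$ norm can ruin a narrow bin, but it has little effect on a wide one. We therefore let coarse estimates constrain fine ones. Given centers and radii $(x_0,w_0),\dots,(x_J,w_J)$, listed from coarse to fine, their \emph{nested clip} is obtained by starting from $x_J$ and projecting successively onto $[x_j-w_j,x_j+w_j]$ for $j=J-1,\dots,0$. This is related to the method of Lepski (1990), with radii given by a known approximation error. Zhao and Wan (2023) use projection onto a smoothness class for the similar purpose of removing concentrated corruption.

Split the sample into two halves, and write $\PP_1$ and $\PP_2$ for averages over them. Let $A$ be a large constant depending only on $(s,B)$, and set
\[
a_n=n^{-s/(2s+1)},\qquad M=\lfloor n^{1/(2s+1)}\rfloor_2,\qquad \bar Z_i=Z_i\mathbf 1\{|Z_i|\le1/a_n\}.
\]
For $K=1,2,4,\dots,M$, divide $[0,1]$ into $K$ bins of equal width. Let $\wh g_K$ be the least squares fit of $\bar Z$ by a polynomial of degree at most $\ell$ in each bin, using the first half. In each of the $M$ finest bins, take $\ell+1$ equally spaced interior points. At each such point $\delta$, compute the nested clip of the pairs $(\wh g_K(\delta),AK^{-s})$, and project it onto $[-B,B]$. The pilot estimate $\wt g$ interpolates these values by a polynomial of degree at most $\ell$ in each of the $M$ bins. For $s\le1$ it is a histogram.

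\subsection{$\ell_2$-ECETH Estimation}

When $b=0$, the statistic $\PP_2[2\wt gZ-\wt g^2]$ has conditional mean $\theta-\|g-\wt g\|_2^2$. It remains to estimate $\|g-\wt g\|_2^2$. A quadratic statistic of the residuals would also pick up the squared bin averages of $b$, whose total can be of order $\min(r,Kr^2)$.

\subsubsection{Cosine Correction}

We replace $x^2$ by $2\lambda^2\{1-\cos(x/\lambda)\}$, which is close to $x^2$ for $|x|\ll\lambda$ and has slope at most $2\lambda$. Cosine statistics have been used to limit the influence of large coordinates in Gaussian models (Carpentier and Verzelen, 2019). Since our noise distribution is unknown, we use a product that is affine in each observation. For $y\in\mathbb R^N$, with $\mathrm i=\sqrt{-1}$, let
\[
F_\lambda(y)=2\lambda^2\Big\{1-\operatorname{Re}\prod_{j=1}^N\Big(1+\frac{\mathrm i\,y_j}{N\lambda}\Big)\Big\},\qquad
F_\infty(y)=\frac1{N^2}\sum_{j\ne k}y_jy_k .
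\]
Consider $K$ bins of equal width. For a bin $I$, write $j\in I$ if observation $j$ is in the second half and $\Delta_j\in I$, and let $N_I$ be the number of such $j$. Let $p_{I,0}=1,p_{I,1},\dots,p_{I,\ell}$ be the orthonormal polynomials for the empirical distribution of these $\Delta_j$. Define
\begin{equation}\label{eq:est}
\wh\theta_K=\PP_2[2\wt gZ-\wt g^2]+\frac2n\sum_I\frac{N_I^2}{N_I-1}\sum_{a=0}^{\ell}
F_{\lambda_K}\Big(\big(p_{I,a}(\Delta_j)\{Z_j-\wt g(\Delta_j)\}\big)_{j\in I}\Big).
\end{equation}
For $\ell=0$ and $\lambda_K=\infty$, the pilot cancels whenever the bins refine those of $\wt g$, and \eqref{eq:est} reduces to the usual leave-one-out statistic of the $Z_j$.

Let $K_+=\lfloor n^{2/(4s+1)}\rfloor_2$. We use the following set $\cK$ of resolutions.
\begin{itemize}
\item If $s\ge1/2$, then $\cK=\{K_+\}$ and $\lambda_{K_+}=n^{-4s^2/\{(2s+1)(4s+1)\}}$.
\item If $s<1/2$, then $\cK$ consists of the powers of two from $K_-=\lfloor n^{(2s+1)/(4s^2+2s+1)}\rfloor_2$ to $K_+$, and $\lambda_K=A\{K/(n\log(eK_+/K))\}^{1/2}$.
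\end{itemize}
Let $\wh\theta^{(2)}$ be the nested clip of the pairs $(\wh\theta_K,AK^{-2s})$, $K\in\cK$. Define $\wh\theta^{(1)}$ by exchanging the halves. Our estimator $\wh\theta$ is the projection of $(\wh\theta^{(1)}+\wh\theta^{(2)})/2$ onto $[0,2B^2]$. If one of the $K_+$ finest bins has fewer than $\ell+2$ distinct predictions in either half, we set $\wh\theta=0$. The construction depends only on $n$, $s$ and $B$.

\subsubsection{Error of the Estimator}

The rates involve three quantities,
\[
R_0=n^{-\frac{4s}{4s+1}},\qquad S=r^{\frac{2s+1}{s+1}},\qquad
T=\Big(\frac{r^2}{n\log(e+nr^2)}\Big)^{\frac{2s}{4s+1}} .
\]
The first is the classical detection rate. The second is the calibration error of the largest smooth bump that the score bias can cancel. The third is the calibration error of many small bumps that a sparse score bias can imitate. Its polynomial part is the counterpart of the interpolation regime of tolerant testing. Put
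\[
\cR=R_0+\min\{q^2,\,S+T\},\qquad \cD(t)=\min\{r\,t^{s/(2s+1)},\,q\sqrt t\}.
\]
With $\phi=2g(\Delta)Z-g(\Delta)^2$, Theorem~\ref{thm:upper} gives
\[
\E\Big|\wh\theta-\theta-\frac1n\sum_{i=1}^n(\phi_i-\E\phi)\Big|\le C\{\cR+\cD(\theta)\}.
\]
If the scores are consistent and $r=o(n^{-1/2})$, this yields asymptotic linearity with the influence function of Xu and Yadlowsky, for every $s>1/4$. Theorem~\ref{thm:lower} shows that, under \eqref{eq:rq}, the minimax risk over models with $\theta\le t$ is of order
\begin{equation}\label{eq:minimax}
\min\big\{t,\ \sqrt{t/n}+\cD(t)+\cR\big\}.
\end{equation}
Our estimator attains \eqref{eq:minimax} simultaneously for all $r_\pi$, $r_\mu$ and $t\ge\cR$. For $t<\cR$, no estimator improves on reporting zero by more than a constant factor.

If $nr^2\le1$, then $T\le R_0$. Otherwise $T\le r^{8s/(4s+1)}$, which is at most $S$ when $s\ge1/2$. Thus $T$ can be dropped for $s\ge1/2$. For $s<1/2$, it is the largest of the three quantities when $r=n^{-x}$ and $2s(s+1)/(4s^2+2s+1)<x<1/2$.

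\subsection{Considerations When Checking Calibration}

Xu and Yadlowsky recommend certifying a model by rejecting $H_0:\theta\ge\epsilon$. Our results identify the tolerances for which this is possible. The test that rejects when $\wh\theta\le\epsilon/2$ has error probability at most $C\sqrt{\cR/\epsilon}$, both under $H_0$ and when $\theta\le\epsilon/4$. Conversely, if $\epsilon\le c\cR$, every test of $H_0$ against $\theta=0$ has worst-case error probabilities summing to more than $1/2$. The smallest tolerance that can be certified is therefore of order $\cR$.

\section{Comparison of Estimators}

Table~\ref{tab} compares the two estimators at perfect calibration when $s=1$ and $r_\pi=r_\mu$. Nuisance errors of $n^{-4/15}$ are enough for the new estimator to reach the rate $n^{-4/5}$ of a randomized trial.

\begin{table}[ht]
\centering
\caption{Worst-case mean absolute error at $\theta=0$, up to constants. The leave-one-out estimator uses $K$ equal-width bins with $\sqrt n\le K\le n$. The entries follow from Proposition~\ref{prop:loo} and Theorem~\ref{thm:upper}.}
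\label{tab}
\medskip
\begin{tabular}{ccc}
\textbf{Nuisance errors}&\textbf{Leave-one-out, at least}&\textbf{New estimator, at most}\\\hline
$n^{-1/6}$&$n^{-1/3}$&$n^{-1/2}$\\
$n^{-1/4}$&$n^{-1/2}$&$n^{-3/4}$\\
$n^{-4/15}$&$n^{-17/30}$&$n^{-4/5}$
\end{tabular}
\end{table}

Using fewer bins does not close the gap. With nuisance errors $n^{-1/4}$, the worst-case risk of the leave-one-out estimator over $\theta\le n^{-2/3}$ is at least $cn^{-2/3}$ for every $K\le n$. The minimax risk \eqref{eq:minimax} on that class is of order $n^{-13/18}$.

\section{Discussion}

We have given a finite-sample expansion for an estimator of the $\ell_2$-ECETH, and shown that its risk is optimal when only the $L_2$ accuracy of the nuisance models is known. For $\theta$ of constant order, the rate is the familiar $n^{-1/2}+r_\pi r_\mu$. The improvement occurs for small $\theta$, where smoothness helps to separate miscalibration from the bias of the scores.

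Our conditions on the scores differ somewhat from those of Xu and Yadlowsky. Condition (C3) bounds a conditional moment of the estimated score, whereas they bound one of $\Gamma^*$. Our condition $\|b\|_1=o(n^{-1/2})$ for asymptotic linearity replaces their moment condition on the score errors. For the AIPW score, it follows from the product condition that they use to verify theirs.

There are several limitations. The estimator needs $s$ and $B$, and we do not treat $s\le1/4$. We have not optimized the constant $A$ or studied the method numerically. We obtain the order of the error at $\theta=0$, but not a limit distribution. Finally, structural assumptions on the nuisance functions could allow faster rates than \eqref{eq:minimax}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
S. Balakrishnan, E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

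P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

C. L. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. \emph{COLT}.

A. Carpentier and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.

A. Chatterjee and R. F. Barber (2026). A ranking approach for measuring calibration. arXiv:2609.13100.

D. L. Donoho and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6.

Yu. I. Ingster (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.

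Yu. I. Ingster (2001). On testing a hypothesis which is close to a simple hypothesis. \emph{Theory Probab. Appl.} 45.

J. Jin and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

L. Kania, T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

D. Lee, X. Huang, H. Hassani and E. Dobriban (2023). T-Cal: an optimal test for the calibration of predictive models. \emph{J. Mach. Learn. Res.} 24.

O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

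Y. Sun, P. Chaudhari, I. J. Barnett and E. Dobriban (2024). A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.

L. van der Laan, E. Ulloa-P\'erez, M. Carone and A. Luedtke (2023). Causal isotonic calibration for heterogeneous treatment effects. arXiv:2302.14011.

J. Whitehouse, C. Jung, V. Syrgkanis, B. Wilder and Z. S. Wu (2024). Orthogonal causal calibration. arXiv:2406.01933.

Y. Xu and S. Yadlowsky (2022). Calibration error for heterogeneous treatment effects. \emph{AISTATS}. arXiv:2203.13364.

P. Zhao and Z. Wan (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
\par}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOFS}

Positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $(s,B)$ and may change from line to line. Constants written $C_0$ are determined before $A$ is chosen and do not depend on it.

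\subsection{Asymptotic Linearity}

\begin{theorem}\label{thm:upper}
For every $s>1/4$ and $B\ge1$ there are constants $A$ and $C$ such that, under (C1)--(C4) and with $\phi=2g(\Delta)Z-g(\Delta)^2$,
\begin{equation}\label{eq:main}
\E\Big|\wh\theta-\theta-\frac1n\sum_{i=1}^n(\phi_i-\E\phi)\Big|\le C\{\cR+\cD(\theta)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:risk}
\E|\wh\theta-\theta|\le C\{\sqrt{\theta/n}+\cD(\theta)+\cR\}.
\end{equation}
Along any sequence of problems with $(s,B)$ fixed, $\sqrt n\,r\to0$ and $\E(\wh\Gamma-\Gamma^*)^2\to0$,
\[
\sqrt n(\wh\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1),\qquad
\psi=2g(\Delta)(\Gamma^*-\Delta)-g(\Delta)^2-\theta,
\]
where $\psi$ has mean zero and bounded variance.
\end{theorem}

We use one lemma on the nested clip and one on $F_\lambda$.

\begin{lemma}\label{lem:clip}
Suppose that $|x_j-x|\le w_j+d_j$ for $0\le j\le J$, where $w_j,d_j\ge0$. For every $k$, the nested clip is within $2w_k+\max_{j\le k}d_j$ of $x$.
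\end{lemma}

\begin{proof}
Let $y_J=x_J$, and let $y_j$ be the value after projection onto the $j$th interval. Then $|y_k-x|\le2w_k+d_k$. If the $j$th projection moves the value up, then $y_{j+1}<y_j=x_j-w_j\le x+d_j$. The downward case is symmetric. Hence $|y_j-x|\le\max(|y_{j+1}-x|,d_j)$, and the claim follows by induction.
\end{proof}

For $y\in\mathbb R^N$ write $|y|_p=(N^{-1}\sum_j|y_j|^p)^{1/p}$. Let $\Psi(x)=\min(x^2,x^4/\lambda^2)$. This function is increasing on $[0,\infty)$ and satisfies $\Psi(x+x')\le16\{\Psi(x)+\Psi(x')\}$ there.

\begin{lemma}\label{lem:cos}
Let $G\ge1$ and $\kappa=G^2/(N\lambda^2)$. Suppose that $e^\kappa\le1/\lambda$ and $\max_j|y_j|\le G$.
\begin{itemize}
\item[(a)] $|F_\lambda(y)-F_\infty(y)|\le7\Psi(|y|_1)$.
\item[(b)] If $y=u+v$, then $|F_\lambda(y)-F_\infty(u)|\le C\{\Psi(|u|_1)+\lambda|v|_1\}$.
\item[(c)] If $V$ has independent coordinates with means $y_j$ and variances at most $G^2$, then $\E F_\lambda(V)=F_\lambda(y)$ and
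\[
\operatorname{var}F_\lambda(V)\le4G^4e^{2\kappa}\Big\{\frac{\min(|y|_1,\lambda)^2}N+\frac1{N^2}\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $x=|y|_1\le G$. Every subproduct of $\prod_j\{1+\mathrm iy_j/(N\lambda)\}$ has modulus at most
\[
\exp\Big(\frac{\sum_jy_j^2}{2N^2\lambda^2}\Big)\le\exp\Big(\frac{\kappa x}{2G}\Big)\le\min\{e^{\kappa/2},\,1+x/\lambda\},
\]
where the last bound uses convexity and $e^\kappa\le1/\lambda$. Also $|F_\infty(y)|\le x^2$.

If $x>\lambda$, it follows that $|F_\lambda(y)|\le6\lambda x$, and (a) holds. If $x\le\lambda$, expand the product. Its quadratic term gives $F_\infty(y)$, and its odd terms are imaginary, so
\[
|F_\lambda(y)-F_\infty(y)|\le2\lambda^2\sum_{k\ge2}\frac{(x/\lambda)^{2k}}{(2k)!}\le\frac{x^4}{\lambda^2}.
\]
This proves (a), and shows that $|F_\lambda(y)|\le6\lambda x$ in both cases.

For (b), suppose first that $|u|_1,|v|_1\le\lambda$. Then $|F_\infty(y)-F_\infty(u)|\le3\lambda|v|_1$ and $\Psi(|v|_1)\le\lambda|v|_1$, so (a) gives the claim. Otherwise, bound the left side by $6\lambda(|u|_1+|v|_1)+|u|_1^2$. This is at most $7\Psi(|u|_1)+6\lambda|v|_1$ if $|u|_1>\lambda$, and at most $13\lambda|v|_1$ if $|u|_1\le\lambda<|v|_1$.

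For (c), $F_\lambda(V)$ is a linear combination of the orthogonal variables $\prod_{j\in J}(V_j-y_j)$, $J\subseteq\{1,\dots,N\}$, with constant term $F_\lambda(y)$. The coefficient for $J=\{j\}$ is $2\lambda/N$ times the imaginary part of the product omitting $j$. That product has an argument of absolute value at most $x/\lambda$, so the coefficient is at most $2e^{\kappa/2}\min(x,\lambda)/N$ in absolute value. This gives the first term. For $|J|=k\ge2$, the coefficient is at most $2\lambda^2e^{\kappa/2}(N\lambda)^{-k}$ in absolute value. These sets contribute at most
$4\lambda^4e^\kappa\sum_{k\ge2}\kappa^k/k!\le2G^4e^{2\kappa}/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The left side of \eqref{eq:main} is bounded and $\cR\ge1/n$, so we may assume that $n$ exceeds a constant depending on $(s,B)$. By (C2), on every interval $I$ there is a polynomial $g_I$ of degree at most $\ell$ with $\sup_I|g-g_I|\le B|I|^s$.

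\paragraph{Step 1: The bins.}
Let $\cE$ be the event that
\[
\frac1{2B}\int_Ip^2\le\PP_k[p^2\mathbf 1_I]\le2B\int_Ip^2
\]
for $k=1,2$, all dyadic bins $I$ of length at least $1/K_+$, and all polynomials $p$ of degree at most $\ell$. Let $u_{I,0},\dots,u_{I,\ell}$ be the Legendre polynomials, orthonormal for the uniform distribution on $I$ and set to zero outside $I$. They are bounded by $\sqrt{2\ell+1}$. The mean of the matrix $(|I|^{-1}\PP_k[u_{I,a}u_{I,a'}])_{a,a'}$ has eigenvalues in $[1/B,B]$. Bernstein's inequality for its entries and a union bound give
\[
P(\cE^c)\le CK_+\exp(-cn/K_+)\le C/n,
\]
because $s>1/4$. On $\cE$ we have $N_I\asymp n|I|$ and $\sup_I|p_{I,a}|\le C_0$, by the equivalence of norms on polynomials.

\paragraph{Step 2: The pilot estimate.}
Fix $K\le M$ and a point $\delta$, and let $I$ be its bin. On $\cE$, the least squares polynomial for responses $y_i$ is bounded on $I$ by $C_0\sum_a|K\PP_1[u_{I,a}y]|$. Apply this to $y=\bar Z-g_I$. By (C3), $|\E[\bar Z\mid\Delta]-g|\le|b|+B^2a_n$. Therefore
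\begin{equation}\label{eq:level}
|\wh g_K(\delta)-g(\delta)|\le C_0\{K^{-s}+a_n+\bar b_K(\delta)+\xi_K(\delta)\},
\end{equation}
where
\[
\bar b_K(\delta)=\E[\,|b(\Delta)|\mid\Delta\in I],\qquad
\xi_K(\delta)=\sum_a\big|K(\PP_1-\E)[u_{I,a}(\bar Z-g)]\big|.
\]
Each centered sum in $\xi_K$ has variance at most $CK/n$, and its summands are bounded by $CK/(na_n)\le C\sqrt{K/n}$. Bernstein's inequality gives $\E\xi_K(\delta)^k\le C_k(K/n)^{k/2}$ for every $k\ge1$. Put
\[
\xi=a_n+\sum_{K\le M}\xi_K,\qquad b^*=\max_{K\le M}\bar b_K,\qquad\eta=r^{s/(s+1)},\qquad\beta=\min(b^*,\eta),
\]
where $K$ runs over powers of two. Both $\xi$ and $\beta$ are constant on each of the $M$ finest pilot bins. The functions $\bar b_K$ form a martingale, so Doob's inequalities give $\|b^*\|_2\le2Bq$ and $P(b^*(\Delta)>x)\le Br/x$. Integrating the second bound gives $\|\beta\|_2^2\le2B\eta r=2BS$. With Minkowski's inequality for $\xi$, we obtain
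\begin{equation}\label{eq:moments}
\sup_\delta\E\xi(\delta)^k\le C_ka_n^k,\qquad\|\beta\|_2^2\le C\min(q^2,S).
\end{equation}

Take $A\ge C_0$, and note that $\bar b_K\le B^2Kr$. By \eqref{eq:level} and Lemma~\ref{lem:clip}, the error at an interpolation point is at most $C\{K^{-s}+\xi+\min(b^*,Kr)\}$ for every $K\le M$. The choice $K=M$ gives $C(\xi+b^*)$. The choice $K=\lfloor\min(M,r^{-1/(s+1)})\rfloor_2$ gives $C(\xi+\eta)$. Projection onto $[-B,B]$ does not increase the error. Interpolation is bounded in supremum norm and reproduces $g_I$. Hence, on $\cE$, the function $h=g-\wt g$ satisfies
\begin{equation}\label{eq:pilot}
|h|\le C(\xi+\beta),\qquad\text{and}\qquad|\wt g|\le C_0 .
\end{equation}

\paragraph{Step 3: Conditional bias.}
Let $\mathcal F$ be generated by the first half and by the predictions in the second half. Work on $\cE\in\mathcal F$. Fix $K\in\cK$, write $\lambda=\lambda_K$, and consider a bin $I$ with $N=N_I$. Given $\mathcal F$, the arguments of $F_\lambda$ in \eqref{eq:est} are independent, with mean vector $p_{I,a}(h+b)$, evaluated at the points of the bin. Their means and standard deviations are bounded by a constant $G$ that does not depend on $A$. Thus $\kappa\le C_0K/(n\lambda^2)$ in Lemma~\ref{lem:cos}. We claim that
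\begin{equation}\label{eq:tuning}
e^\kappa\le C(K_+/K)^{1/4},\qquad e^\kappa\le1/\lambda,\qquad a_n\le\lambda .
\end{equation}
For $s\ge1/2$, we have $\lambda=R_0^{s/(2s+1)}\ge a_n$ and $\lambda\to0$. Also $K_+/n\le\lambda^2$, since $(4s-1)(2s+1)\ge8s^2$, so $\kappa$ is bounded. For $s<1/2$, choose $A$ so that $C_0/A^2\le(4s-1)/(16s+4)$. Then
\[
e^\kappa\le(eK_+/K)^{(4s-1)/(16s+4)},\qquad\lambda\le An^{-(4s-1)/(8s+2)},
\]
which gives the first two claims. The third holds because $K_-/M\ge n^c$, so that $a_n^2/\lambda^2\le C(M/K_-)\log n\to0$.

Let $H$ be the least squares projection onto polynomials of degree at most $\ell$ at the points of the bin, and set $Q(y)=\frac N{N-1}\sum_aF_\infty(p_{I,a}y)$. Since $p_{I,0}=1$,
\[
Q(y)=|y|_2^2-\frac N{N-1}|y-Hy|_2^2-\frac1{N(N-1)}\sum_{j\in I}\sum_{a=1}^\ell p_{I,a}(\Delta_j)^2y_j^2 .
\]
Consequently,
\begin{equation}\label{eq:Q}
\big|Q(y)-|y|_2^2\big|\le2|y-Hy|_2^2+C\ell|y|_2^2/N .
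\end{equation}
As $K\ge M$, the pilot is a polynomial on $I$, so $|h-Hh|_2\le BK^{-s}$. Moreover $\xi$ and $\beta$ are constant on $I$, and \eqref{eq:pilot} gives $\Psi(|p_{I,a}h|_1)\le C(\xi^4/\lambda^2+\beta^2)$.

We have the identity
\begin{equation}\label{eq:identity}
2\wt gZ-\wt g^2-\phi=-h^2-2h(Z-g).
\end{equation}
By Lemma~\ref{lem:cos}(c), it follows that $\E[\wh\theta_K-\PP_2\phi\mid\mathcal F]=\sum_I(2N_I/n)\,d_I$, where
\[
d_I=\frac N{N-1}\sum_aF_\lambda\big(p_{I,a}(h+b)\big)-|h|_2^2-\frac2N\sum_{j\in I}h(\Delta_j)b(\Delta_j).
\]
We bound $d_I$ in two ways. The first uses Lemma~\ref{lem:cos}(b) with $u=p_{I,a}h$, then \eqref{eq:Q} with $y=h$, and \eqref{eq:pilot} for the last term. The second uses Lemma~\ref{lem:cos}(a), then \eqref{eq:Q} with $y=h+b$, noting that the two subtracted terms sum to $|h+b|_2^2-|b|_2^2$. Together they give
\[
|d_I|\le4B^2K^{-2s}+C\Big[\frac{\xi^4}{\lambda^2}+\frac{\ell\xi^2}N+\beta^2+\min\big\{(\lambda+\xi+\eta)|b|_1,\ |b|_2^2\big\}\Big].
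\]
Summing over the bins,
\begin{equation}\label{eq:bias}
\big|\E[\wh\theta_K-\PP_2\phi\mid\mathcal F]\big|\le4B^2K^{-2s}+C\Upsilon_K+C\Omega_K,
\end{equation}
where
\[
\Upsilon_K=\PP_2\Big[\frac{\xi^4}{\lambda_K^2}+\frac{\ell K\xi^2}n\Big],\qquad
\Omega_K=\PP_2\beta^2+\min\big\{\PP_2[(\lambda_K+\xi+\eta)|b|],\ \PP_2b^2\big\}.
\]
Since $\lambda_K$ increases with $K$, so does $\Omega_K$. The function $\xi$ is independent of the second half. Hence \eqref{eq:moments} and \eqref{eq:tuning} give
\begin{equation}\label{eq:Lambda}
\E\Omega_K\le C\Lambda_K,\qquad\Lambda_K:=\min\{q^2,\ S+\lambda_Kr\}.
\end{equation}

\paragraph{Step 4: Conditional variance.}
Let $\zeta_K$ be $\wh\theta_K-\PP_2\phi$ minus its conditional mean. By \eqref{eq:identity}, the linear part has conditional variance at most $C\PP_2h^2/n$. The corrections from different bins are conditionally independent, and
\[
\min\{|p_{I,a}(h+b)|_1,\lambda\}^2\le C\big[\xi^2+\beta^2+\min\{\lambda|b|_1,|b|_2^2\}\big].
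\]
Lemma~\ref{lem:cos}(c) and \eqref{eq:tuning} therefore give, on $\cE$,
\[
\E[\zeta_K^2\mid\mathcal F]\le C\Big(\frac{K_+}K\Big)^{1/2}\Big\{\frac{\PP_2\xi^2+\Omega_K}n+\frac K{n^2}\Big\}.
\]
Since $a_n^2\le2K/n$, we get $\E[|\zeta_K|\mathbf 1_\cE]\le C(K_+/K)^{1/4}\{\sqrt K/n+\sqrt{\Lambda_K/n}\}$. Now $\sqrt{K_+}/n\le R_0$, so summing two geometric series yields
\begin{equation}\label{eq:noise}
\sum_{K'\in\cK,\,K'\le K}\E[|\zeta_{K'}|\mathbf 1_\cE]\le C\{R_0+\sqrt{R_0\Lambda_K}\}\le C(R_0+\Lambda_K).
\end{equation}

\paragraph{Step 5: Combining the resolutions.}
We show that there is an event $\mathcal G_2\subseteq\cE$ with $P(\mathcal G_2^c)\le C/n$ and
\begin{equation}\label{eq:half}
\E\big[|\wh\theta^{(2)}-\PP_2\phi|\mathbf 1_{\mathcal G_2}\big]\le C\cR .
\end{equation}

Suppose first that $s\ge1/2$, and take $\mathcal G_2=\cE$. Here $a_n^4/\lambda^2=R_0$, and $K_+a_n^2/n\le R_0\sqrt{K_+}\,a_n^2\le R_0$. Thus $K_+^{-2s}+\E\Upsilon_{K_+}\le CR_0$. Also
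$\lambda r=R_0^{s/(2s+1)}S^{(s+1)/(2s+1)}\le R_0+S$.
So \eqref{eq:half} follows from \eqref{eq:bias}--\eqref{eq:noise}.

Now suppose that $s<1/2$, so that $\ell=0$. Since $na_n^4\asymp M^{1-2s}$,
\[
\max_{K\in\cK}K^{2s}\Upsilon_K\le C(M/K_-)^{1-2s}(\log n)\,\PP_2(\xi/a_n)^4\le Cn^{-c}\,\PP_2(\xi/a_n)^4 .
\]
Every moment of the last average is bounded, by \eqref{eq:moments}. By Markov's inequality for a sufficiently high moment, the term $C\Upsilon_K$ in \eqref{eq:bias} is at most $K^{-2s}$ for all $K\in\cK$, with probability at least $1-C/n$. Let $\mathcal G_2$ be the intersection of this event with $\cE$, and take $A\ge4B^2+1$. Apply Lemma~\ref{lem:clip} with $x=\PP_2\phi$ and $d_K=C\Omega_K+|\zeta_K|$. Using the monotonicity of $\Omega_K$, \eqref{eq:Lambda}, \eqref{eq:noise} and $R_0\le K^{-2s}$, the left side of \eqref{eq:half} is at most
\[
C\min_{K\in\cK}\{K^{-2s}+\Lambda_K\}.
\]
The choice $K=K_+$ bounds this by $C(R_0+q^2)$. It remains to find $K\in\cK$ with $K^{-2s}+\lambda_Kr\le C(R_0+S+T)$. Let $L=\log(e+nr^2)$ and $K_r=T^{-1/(2s)}=(nL/r^2)^{1/(4s+1)}$, with $K_r=\infty$ if $r=0$.
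\begin{itemize}
\item If $K_r\ge K_+$, then $nr^2\le CL$, so $nr^2\le C$. Hence $\lambda_{K_+}r\le CR_0$, and we take $K=K_+$.
\item If $K_-\le K_r<K_+$, take $K=\lfloor K_r\rfloor_2$. Then $K_+/K\ge\max\{1,\frac12(nr^2/L)^{1/(4s+1)}\}$, so $\log(eK_+/K)\ge cL$. Hence $K^{-2s}\le CT$ and $\lambda_Kr\le Cr\sqrt{K_r/(nL)}=CT$.
\item If $K_r<K_-$, take $K=K_-$, so that $K^{-2s}\le T$. The definition of $K_-$ gives $\sqrt{K/n}\le(K^{-2s})^{s/(2s+1)}$. Hence $\lambda_Kr\le AT^{s/(2s+1)}S^{(s+1)/(2s+1)}\le A(T+S)$.
\end{itemize}
This proves \eqref{eq:half}. The same bound holds for $\wh\theta^{(1)}-\PP_1\phi$ on an event $\mathcal G_1$.

\paragraph{Step 6: The linear term.}
We have $\E\phi=\theta+2\E[gb]$ and $\E\phi^2\le9B^2\theta$. On an interval $I$ of length $w\le1$, comparison with $g_I$ gives $\sup_I|g|\le C(w^s+\sqrt{\theta/w})$. Taking $w=(\theta/B^2)^{1/(2s+1)}$ shows that $\sup|g|\le C\theta^{s/(2s+1)}$, which is also true when $\theta=0$. Hence
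\[
|\E[gb]|\le\min\{\sup|g|\,\|b\|_1,\ \sqrt\theta\,\|b\|_2\}\le C\cD(\theta).
\]
Let $\bar\phi=n^{-1}\sum_i(\phi_i-\E\phi)$, so that $\E\bar\phi^2\le C\theta/n$. By \eqref{eq:half}, the average of $\wh\theta^{(1)}$ and $\wh\theta^{(2)}$ differs from $\theta+\bar\phi$ by at most $C\{\cR+\cD(\theta)\}$ in mean on $\mathcal G_1\cap\mathcal G_2$. The final projection adds at most the distance from $\theta+\bar\phi$ to $[0,2B^2]$. This distance is zero if $\theta=0$ and at most $\bar\phi^2/\theta$ otherwise, so its mean is at most $C/n$. The complement of $\mathcal G_1\cap\mathcal G_2$ contributes at most $C/n$, by Cauchy--Schwarz and the boundedness of $\wh\theta$. This proves \eqref{eq:main} and \eqref{eq:risk}.

Finally, let $\sqrt n\,r\to0$. Then $S+\cD(\theta)\le Cr$, and eventually $T\le R_0=o(n^{-1/2})$. The right side of \eqref{eq:main} is therefore $o(n^{-1/2})$. Since $\phi-\psi-\theta=2g(\Delta)(\wh\Gamma-\Gamma^*)$ tends to zero in $L_2$, we may replace $\phi-\E\phi$ by $\psi$.
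\end{proof}

\subsection{Approximation Error}\label{sec:aipw}

Under unconfoundedness and overlap, the AIPW score satisfies the standard identity
\begin{equation}\label{eq:dr}
\E[\wh\Gamma\mid X]-\tau(X)=\{\wh\pi(X)-\pi(X)\}\Big\{\frac{\wh\mu(X,1)-\mu(X,1)}{\wh\pi(X)}+\frac{\wh\mu(X,0)-\mu(X,0)}{1-\wh\pi(X)}\Big\}.
\end{equation}
Suppose that $\wh\pi$ is bounded away from $0$ and $1$, and that $\wh\mu$ and $\E[Y^2\mid X,W]$ are bounded. Then (C3) holds for a suitable $B$. The function $b$ is the conditional mean of \eqref{eq:dr} given $\Delta$. Cauchy--Schwarz bounds $\|b\|_1$ by a constant times $r_\pi r_\mu$. Bounding either factor by a constant bounds $\|b\|_2$ by a constant times $\min(r_\pi,r_\mu)$. After enlarging $B$, this gives (C4) with \eqref{eq:rq}.

For cross-fitting with a fixed number of equal folds, apply Theorem~\ref{thm:upper} to each fold conditionally on the others, and average. If the bounds above hold, conditional Markov inequalities give asymptotic linearity whenever $r_\pi r_\mu=o_P(n^{-1/2})$ and $\|\wh\Gamma-\Gamma^*\|_2=o_P(1)$.

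\subsection{Minimax Optimality}

Let $X=(\Delta,U)\in[0,1]\times[-1,1]$ and $\wh\tau(X)=\Delta$. Fix $r_\pi,r_\mu\in[0,1]$, and define $r$ and $q$ by \eqref{eq:rq}. Let $\cP$ be the set of triples $(P,\wh\pi,\wh\mu)$ for which unconfoundedness, (C1) and (C2) hold, and, for $w=0,1$,
\[
|Y(w)|,|\wh\mu|\le2,\qquad\tfrac14\le\pi,\wh\pi\le\tfrac34,\qquad\|\wh\pi-\pi\|_2\le r_\pi,\qquad\|\wh\mu(\cdot,w)-\mu(\cdot,w)\|_2\le r_\mu .
\]
Let $\cP(t)$ be the subset with $\theta\le t$. Estimators and tests may use all the data, the functions $(\wh\pi,\wh\mu)$, and the numbers that define the class.

\begin{theorem}\label{thm:lower}
Let $s>1/4$ and $B\ge1$. For all $n\ge n_0(s,B)$ and $r_\pi,r_\mu\in[0,1]$, the following hold.
\begin{itemize}
\item[(a)] For every $t\in(0,1]$,
\[
\inf_{\wt\theta}\sup_{\cP(t)}\E|\wt\theta-\theta|\asymp\min\{t,\ \sqrt{t/n}+\cD(t)+\cR\}.
\]
\item[(b)] Over $\cP$, the test that rejects $\theta\ge\epsilon$ when $\wh\theta\le\epsilon/2$ errs with probability at most $C\sqrt{\cR/\epsilon}$ whenever $\theta\ge\epsilon$ or $\theta\le\epsilon/4$. If $\epsilon\le c\cR$, the two worst-case error probabilities of any test of $\theta\ge\epsilon$ against $\theta=0$ sum to more than $1/2$.
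\end{itemize}
\end{theorem}

Step 2 below adapts the random-sign construction of Robins et al.\ (2009) and Balakrishnan et al.\ (2023), and Step 3 is classical (Ingster, 1993). Step 5 uses moment matching, as in Lepski et al.\ (1999), Cai and Low (2011) and the work on tolerant testing. The priors there are chosen to respect the $L_1$ and $L_2$ constraints together, with no logarithmic loss.

\begin{proof}
\textbf{Step 1: Upper bounds.}
By Section~\ref{sec:aipw}, Theorem~\ref{thm:upper} applies on $\cP$ with a larger $B$. Then \eqref{eq:risk} and the estimator $0$ give the upper bound in (a). Note that
\begin{equation}\label{eq:Dt}
\cD(t)/t=\min\{(S/t)^{(s+1)/(2s+1)},\ (q^2/t)^{1/2}\}.
\end{equation}
For (b) we may assume $\epsilon\ge\cR$. With $t=\max(\theta,\epsilon)$, \eqref{eq:risk} and \eqref{eq:Dt} give $\E|\wh\theta-\theta|\le C\sqrt{t\cR}$. An error requires $|\wh\theta-\theta|\ge t/4$, so Markov's inequality proves the first claim.

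\paragraph{Step 2: Reduction to regression.}
For $|f|\le1$, let $P_f^{\rm reg}$ be the law of $(\Delta,D)$, where $\Delta$ is uniform, $D\in\{-1,1\}$ and $\E[D\mid\Delta]=f(\Delta)$. Consider pairs $(g,b)$ in which $g$ satisfies (C2), $|g|\le1/2$ and $\|g\|_2^2\le t$. We embed two families of such pairs in $\cP(t)$. In both, $\wh\pi=1/2$ and $Y(0)=\wh\mu(\cdot,0)=0$.

\emph{Family I} consists of the pairs with $b=0$. Draw $(\Delta,D)$ from $P_g^{\rm reg}$, and let $U$ be $D$ times an independent uniform variable on $(0,1)$. Set $\pi=1/2$ and $Y(1)=\wh\mu(X,1)=\Delta+\operatorname{sign}U$. The nuisance models are exact and $\theta=\|g\|_2^2$. The data are obtained from $(\Delta,D)$ by a randomization that does not depend on $g$.

\emph{Family II} is needed only when $q>0$. For a fixed function $g_0$ with $|g_0|\le1/2$, it consists of the pairs with
\[
\|g-g_0\|_2\le q/2,\qquad|b|\le1/8,\qquad\|b\|_1\le r/8,\qquad\|b\|_2\le q/8 .
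\]
We first factor $b$. Let $\bar q=\max(r_\pi,r_\mu)$, $y=\min\{1/2,(|b|\bar q/q)^{1/2}\}$ and $z=b/y$, with $0/0=0$. Then $|z|=\max\{2|b|,(|b|q/\bar q)^{1/2}\}\le1/2$. Moreover $\|y\|_2^2\le\bar q^2/8$ and $\|z\|_2^2\le q^2/16+q^2/8\le q^2/4$. Taking $(u,v)$ to be $(y,z)$ or $(z,y)$, we obtain
\[
b=uv,\qquad|u|,|v|\le1/2,\qquad\|u\|_2\le r_\pi/2,\qquad\|v\|_2\le r_\mu/2 .
\]
Let $X$ be uniform on $[0,1]\times[-1,1]$. For $J=100n^2$ and $\omega\in\{-1,1\}^J$, put $\chi=\omega_{\lceil J|U|\rceil}\operatorname{sign}U$. Given $X$, draw $W$ and $D'\in\{-1,1\}$ independently, with
\[
\pi(X)=\{1+u(\Delta)\chi\}/2,\qquad\E[D'\mid X]=g(\Delta)+v(\Delta)\chi .
\]
Set $Y(1)=\Delta+D'$ and $\wh\mu(X,1)=\Delta+g_0(\Delta)$. For every $\omega$ we have $\E[\chi\mid\Delta]=0$. The triple therefore lies in $\cP(t)$, with $\theta=\|g\|_2^2$. By \eqref{eq:dr}, its score bias is $uv=b$.

Now draw $\omega$ uniformly. With probability at least $0.99$, the indices $\lceil J|U_i|\rceil$ are distinct. Given such covariates, the $\chi_i$ are independent fair signs. Averaging over them gives $P(W=0\mid X)=1/2$ and
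\[
P(W=1,D'=d\mid X)=\{1+d(g+b)(\Delta)\}/4 .
\]
The mixture law of the sample is thus within total variation $0.01$ of the following experiment. Draw $n$ observations from $P_{g+b}^{\rm reg}$, add independent uniform $U_i$ and fair coins $W_i$, and report $(X_i,W_i,W_i(\Delta_i+D_i))$.

Say that two priors on pairs $(g,b)$ \emph{give a gap $d$} if the following two conditions hold for one of the families and some $x\ge0$. First, each prior draws, with probability at least $0.9$, a pair in that family with $\|g\|_2^2\le x$ for the first prior and $\|g\|_2^2\ge x+d$ for the second. Second, the two mixtures of $(P_{g+b}^{\rm reg})^n$ are within total variation $0.2$. Conditioning on these events and embedding gives two mixtures over $\cP(t)$, with the same $(\wh\pi,\wh\mu)$, at total variation at most $0.42$. Every test between them has error probabilities summing to more than $1/2$. Hence every estimator has worst-case risk at least $d/8$. We call the gap \emph{null} if $x=0$.

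\paragraph{Step 3: Sampling error.}
From here on, $c_1$ is a sufficiently small constant. Constants written $C$ do not depend on it. In Family I, the constant functions $\sqrt t/2-c_1\min(\sqrt t,n^{-1/2})$ and $\sqrt t/2$ give sample laws with Kullback--Leibler divergence at most $Cc_1^2$. They give a gap $c\min(t,\sqrt{t/n})$.

Fix a nonzero smooth function $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)$. For $\alpha\in[-1,1]^K$, put $f_\alpha(\delta)=\sum_{k=1}^K\alpha_k\varphi(K\delta-k+1)$. This function satisfies (C2) if $\max_k|\alpha_k|\le c_1K^{-s}$. Draw the $\alpha_k$ independently from $\nu_0$, or independently from $\nu_1$, where $\nu_0(\{0\})\ge1/2$. We claim that the two mixtures of $(P_{f_\alpha}^{\rm reg})^n$ are within total variation $0.2$ if
\begin{equation}\label{eq:Xi}
\Xi:=K\sum_{k\ge1}\frac{(2n/K)^k}{k!}\Big\{\int\alpha^k\,d(\nu_1-\nu_0)\Big\}^2\le\frac1{200}.
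\end{equation}
To see this, take a Poisson$(2n)$ sample size, so that the bins are independent. In one bin, let $\mathcal L_\alpha$ be the likelihood ratio of the coefficient $\alpha$ against $0$. Then $\E_0[\mathcal L_\alpha\mathcal L_{\alpha'}]=\exp(2n\|\varphi\|_2^2\alpha\alpha'/K)$ and $\int\mathcal L_\alpha\,d\nu_0\ge1/2$. Expanding the exponential bounds the $\chi^2$ divergence in one bin by $2\Xi/K$. The total $\chi^2$ divergence is at most $e^{0.01}-1$, so the total variation is at most $0.06$. The sample size is at least $n$ with probability at least $1/2$. Keeping the first $n$ observations on that event proves the claim.

Take $K=\lceil n^{2/(4s+1)}\rceil$ and $\rho=c_1\min(\sqrt t,K^{-s})$. Let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $\{-\rho,\rho\}$. Then $\Xi=K\{\cosh(2n\rho^2/K)-1\}\le Cc_1^4$. With $g=f_\alpha$ in Family I, this gives a null gap $c\min(t,R_0)$.

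\paragraph{Step 4: One bump.}
Let $w=t^{1/(2s+1)}$, $g_0(\delta)=c_1w^s\varphi(\delta/w)$ and $\rho=\min\{1,\cD(t)/t\}$. Then $\|g_0\|_2^2=c_1^2\|\varphi\|_2^2t$, $\|\rho g_0\|_1\le c_1r$ and $\|\rho g_0\|_2\le c_1q$. The pairs $((1-\rho)g_0,\rho g_0)$ and $(g_0,0)$ lie in Family II and have the same sum $g+b$. They give a gap $c\min\{t,\cD(t)\}$. By \eqref{eq:Dt}, this is at least $c\min(t,q^2,S)$, and the gap is null when $t\le\min(q^2,S)$.

\paragraph{Step 5: Many bumps.}
Let $t_0=\min(t,q^2,T)$, and suppose that $t_0>R_0$ and $T>S$. We construct a null gap $ct_0$ in Family II, with $g_0=0$. Set
\[
L=\lceil\log(e+nr^2)\rceil,\quad K=\lceil T^{-1/(2s)}\rceil,\quad\rho=c_1K^{-s},\quad\sigma=\Big(\frac K{20nL}\Big)^{1/2},\quad p=\frac{t_0}{2T}.
\]
By the definition of $T$, we have $r\sigma\asymp T$. Since $r^2\le S<T$, it follows that $T\le C\sigma^2$. Hence
\begin{equation}\label{eq:scales}
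x:=\rho/\sigma\le Cc_1<1/2,\qquad\rho^2\le Cc_1^2r\sigma,\qquad Kp\ge nR_0/C\to\infty .
\end{equation}
Since $T>R_0$, we also have $K\le\lceil n^{2/(4s+1)}\rceil$, and so $L\sigma\le1/8$ for $n\ge n_0$.

For $z$ in $\mathcal Z=\{1/2,1,2,\dots,L\}$, define
\[
w_z=\frac{x^2}{z^2}\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'^2-x^2}{z'^2-z^2}.
\]
Lagrange interpolation at the $L+1$ points $z^2$ gives
\begin{equation}\label{eq:match}
\sum_{z\in\mathcal Z}w_zz^{2k}=x^{2k},\qquad1\le k\le L+1 .
\end{equation}
Moreover $|w_z|\le x^2/z^4$. For $z=1/2$, this follows from $\prod_{k\ge1}\{1-1/(4k^2)\}^{-1}\le2$. For an integer $z$, the factor with $z'=1/2$ has modulus at most $1/(3z^2)$, and the product of the other factors has modulus at most
\[
\prod_{k\le L,\,k\ne z}\frac{k^2}{|k^2-z^2|}=\frac{2(L!)^2}{(L-z)!\,(L+z)!}\le2 .
\]
Consequently,
\begin{equation}\label{eq:weights}
\sum_{z\in\mathcal Z}|w_z|z^k\le Cx^2,\qquad k=0,1,2 .
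\end{equation}

Define symmetric laws as follows. Under $\nu_0$, $|\alpha|=z\sigma$ with probability $p\max(w_z,0)$. Under $\nu_1$, $|\alpha|=\rho$ with probability $p$, and $|\alpha|=z\sigma$ with probability $p\max(-w_z,0)$. The remaining mass is at zero. For small $c_1$, these are probability laws and $\nu_0(\{0\})\ge1/2$. By \eqref{eq:match}, their first $2L$ moments agree. By \eqref{eq:weights}, for $k>2L$ their $k$th moments differ by at most $C\rho^2(L\sigma)^{k-2}$. Since $(2n/K)(L\sigma)^2=L/10$ and $k!\ge(k/e)^k$,
\[
\Xi\le\frac{CK\rho^4}{(L\sigma)^4}\sum_{k>2L}\Big(\frac e{20}\Big)^k\le\frac{Cc_1^4Kr^2}{L^4\sigma^2}e^{-L}\le Cc_1^4\,nr^2e^{-L}\le Cc_1^4 .
\]
Thus \eqref{eq:Xi} holds.

Write $f_\alpha=g+b$, where $g$ collects the bumps with $|\alpha_k|=\rho$ and $b$ collects the others. Then $g$ satisfies (C2), $|g|\le1/2$ and $|b|\le1/8$. Under either prior, \eqref{eq:scales} and \eqref{eq:weights} give
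\[
\E\|b\|_1\le C\rho^2/\sigma\le Cc_1^2r,\qquad\E\big[\|g\|_2^2+\|b\|_2^2\big]\le Cp\rho^2\le Cc_1^2t_0 .
\]
By Markov's inequality, the pair lies in Family II with probability at least $0.95$. Under $\nu_0$, $g=0$. Under $\nu_1$, $\|g\|_2^2$ is $\rho^2\|\varphi\|_2^2/K$ times a Binomial$(K,p)$ variable. By \eqref{eq:scales} and Chebyshev's inequality, it is at least $p\rho^2\|\varphi\|_2^2/2\ge ct_0$ with probability at least $0.95$. This is the required gap.

\paragraph{Step 6: Conclusion.}
If a hypothesis of Step 5 fails, then $t_0\le\min(t,R_0)$ or $t_0\le\min(t,q^2,S)$, and Step 3 or Step 4 already gives a gap $ct_0$. The rate in (a) is at most
\[
\min(t,\sqrt{t/n})+\min(t,R_0)+\min\{t,\cD(t)\}+\min(t,q^2,S)+t_0,
\]
and we have a gap proportional to each term. This proves (a). For (b), use Steps 3 and 5 with $t=1$, and Step 4 with $t=\min(q^2,S)$ if this is positive. All of these gaps are null, and the largest is at least $c\cR$.
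\end{proof}

\subsection{The Leave-one-out Estimator}

Let $\wh\theta_K^{\rm loo}=n^{-1}\sum_i(\wh\Gamma_i-\Delta_i)(\wh\gamma^{-i}(\Delta_i)-\Delta_i)$ be the estimator of Xu and Yadlowsky with AIPW scores and $K$ bins of equal width. Here $\wh\gamma^{-i}(\Delta_i)$ is the mean of the other scores in the bin of $\Delta_i$, and an observation alone in its bin contributes zero.

\begin{proposition}\label{prop:loo}
Let $s=1$, $r_\pi=r_\mu=\sqrt r>0$, $t\in(0,1]$ and $1\le K\le n$. There is a triple in $\cP$ with $\theta=0$ and $\E\wh\theta_K^{\rm loo}\ge c\min(r,Kr^2)$. Moreover,
\[
\sup_{\cP(t)}\E|\wh\theta_K^{\rm loo}-\theta|\ge c\min(t,r^{4/3}).
\]
\end{proposition}

\begin{proof}
Suppose that $\Delta$ is uniform and that $f=g+b$ is symmetric about the midpoint of each bin. Then $f(\Delta)$ and $\Delta$ are uncorrelated within each bin. Writing $\bar f_I$ for the average of $f$ on $I$, we obtain
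\[
\E\wh\theta_K^{\rm loo}=\{1-(1-1/K)^{n-1}\}\,\frac1K\sum_I\bar f_I^{\,2}.
\]
The factor in braces is at least $1/2$.

Use Family II with $g=g_0=0$ and any fixed $\omega$. If $Kr\le1$, let $b=Kr/8$ on one bin. Otherwise, let $b=1/8$ on $\lfloor Kr\rfloor$ bins. Set $b=0$ elsewhere. In both cases $\|b\|_1\le r/8$ and $\|b\|_2^2\le r/64$, so the pair is in the family. The first claim follows.

Next use Family I with $g(\delta)=\min(\sqrt t,1/K)\,(|K\delta-\lfloor K\delta\rfloor-\frac12|-\frac14)$. The estimator has mean zero, while $\theta=\min(t,K^{-2})/48$. If $K\le r^{-2/3}$, this proves the second claim. If $K>r^{-2/3}$, the second claim follows from the first.
\end{proof}

\end{document}
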